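# Tight Limits on the Efficiency of Feedback Equilibria in Online Content Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content providers can pay a platform to reach viewers faster, and a viewer won by one provider is lost to the others. De Pellegrini, Reiffers and Altman modelled this race as a differential game and studied its threshold equilibria. We determine how good an equilibrium of their game can be in the worst case. For the infinite horizon and state-feedback strategies, we compare the providers' total payoff in equilibrium with the largest total they can obtain jointly.

With a common discount and no fixed cap on acceleration, the worst-case ratio is exactly $e/(e-1)$ over symmetric games. It is exactly $1+\frac13+\dots+\frac1{2N-1}$ for $N\ge40$ equally popular contents, and exactly $N$ for $N\ge3$ arbitrary ones. If acceleration is capped at a factor $\kappa$, the ratio is $\mu^*-O(1+\ln\mu^*)$, where $\mu^*=1+N\tanh\frac{\ln\kappa}{2N}$. If the discounts may differ, it is exactly $\kappa$ for every $N\ge2$. We also give tight bounds for vanishing discounts. Each lower bound holds for all feedback equilibria of the example, so no choice among them can improve it.

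## I. Introduction

Video platforms sell visibility. A provider who pays for promotion has her content shown more often, and collects views at a higher rate. When several contents are substitutes, such as recordings of the same event, promotion also removes potential viewers from the competitors.

De Pellegrini, Reiffers and Altman [1] describe this situation by a differential game. They construct a threshold equilibrium for identical providers. For equally popular contents with different fees and small discounts, they propose approximate threshold equilibria. Their practical advice is to promote at full strength until the viewcount reaches a threshold, and then stop.

The optimality in this advice is that of one provider against the others. One would like to strengthen it, by finding in every game an equilibrium that is also close to optimal for the providers as a group. This paper determines how far such a strengthening can go. A constant factor is available in the symmetric game. No constant is available for equally popular contents with different fees, whichever feedback equilibrium is selected, unless the number of providers or the acceleration is bounded.

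The obstruction is a succession of providers. Each is more expensive than the previous one, but adds enough speed to take a good part of the audience while promotion is profitable for her. The audience is then consumed in layers, each at a cost close to its value. The worst-case loss is governed by the effective number of layers. This number turns out to be the *magnitude*, in the sense of metric geometry, of the set of logarithms of the aggregate viewing rates.

The paper is organized as follows. Sec. II discusses earlier work and Sec. III sets out the model. Sec. IV collects properties of equilibria. Upper and lower bounds for a common discount are proved in Sec. V and Sec. VI, and vanishing discounts are treated in Sec. VII. Sec. VIII derives the exact worst-case values and Sec. IX evaluates some of them. Conclusions and one deferred proof close the paper.

## II. Related works

The closest work is [1], whose model we use. We do not rely on its equilibrium or uniqueness statements. Altman [2] studies competition for popularity as a finite stochastic game, and [3] considers strategic viewers. Threshold equilibria also arise in competitive extraction from a diffusing resource [4]. These papers are concerned with the structure of equilibria.

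The prices of anarchy and stability are due to [5] and [6]. Başar and Zhu [7] define the price of anarchy for differential games and bound it for scalar linear-quadratic ones, a class which does not contain the present game. Goyal, Heidari and Kearns [8] bound it for competitive contagion, where firms choose their seeds once. The observation that open access dissipates the rent of a common resource goes back to Gordon [9].

We borrow two facts on magnitude. The formula for finite subsets of the line is due to Leinster and Willerton [10, Thm. 4], and the variational characterization is in Leinster [11]. Lemma 4 restates them with a short proof. The verification argument in Lemma 1 is standard [12].

*Novel contributions.* For state-feedback equilibria of the infinite horizon game we obtain:

- for a common discount, an upper bound $\mu$ on the price of anarchy and, for every choice of popularities and acceleration range, fees and a discount for which all equilibria lose a factor of at least $\mu-4\ln\mu-8$;
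- the exact worst case for vanishing discounts, as a function of $N$ when $\kappa$ is free and as a function of $\kappa$ when $N$ is free;
- the exact worst-case ratios for four classes of games (Theorem 4).

We are not aware of earlier efficiency bounds for this game.

## III. System Model

| Symbol | Meaning |
|---|---|
| $N\ge2$ | number of providers |
| $\lambda_i,\ \gamma_i,\ p_i>0$ | intensity (popularity), fee and discount of provider $i$ |
| $u_i\in[u_{\min},u_{\max}]$ | acceleration control, $1\le u_{\min}<u_{\max}$ |
| $\kappa=u_{\max}/u_{\min}$ | acceleration range |
| $b_i=\lambda_iu_i\in[m_i,\kappa m_i]$ | viewing rate, where $m_i=\lambda_iu_{\min}$ |
| $c_i=\gamma_i/\lambda_i$ | unit cost |
| $a=\sum_ib_i,\quad a_{-i}=a-b_i$ | aggregate rates |
| $y$ | fraction of viewers not yet reached |

### A. Game model

The state follows $\dot y=-ay$ with $y(0)=1$. Provider $i$ gains views at rate $b_iy$ and pays at rate $\gamma_i(u_i-u_{\min})$. Her payoff, the negative of the cost in [1], is

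$$\int_0^\infty e^{-p_it}\,r_i(y,b_i)\,dt,\qquad r_i(y,b)=m_iy+(b-m_i)(y-c_i).$$

A *feedback strategy* is a Borel map $b_i:(0,1]\to[m_i,\kappa m_i]$. We call $i$ *passive* where $b_i=m_i$. A profile reaches state $y$ at time $t(y)=\int_y^1dz/(z\,a(z))$, and the payoff of $i$ from that state is

$$W_i(y)=e^{p_it(y)}\int_0^ye^{-p_it(z)}\,\frac{r_i(z,b_i(z))}{z\,a(z)}\,dz .$$

This function is bounded and locally Lipschitz, and almost everywhere

$$p_iW_i+a\,y\,W_i'=r_i(y,b_i). \tag{1}$$

An *equilibrium* is a feedback profile in which no provider $i$ can increase $W_i(1)$ by changing her own feedback strategy.

Write $W=\sum_iW_i$. Let $S$ be the supremum of the sum of the payoffs over all measurable controls. The *price of anarchy* (PoA) is the supremum of $S/W(1)$ over the equilibria, and the *price of stability* (PoS) is the infimum. Both take the providers' point of view, in which fees are a loss.

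**Problem 1.** For a given class of games, find the suprema of PoA and PoS.

### B. The ladder of rates

Number the providers so that $c_1\le\dots\le c_N$, and put $c_0=0$. Let

$$\alpha_k=\sum_{i\le k}\kappa m_i+\sum_{i>k}m_i,\qquad 0\le k\le N,$$

be the aggregate rate when the $k$ cheapest providers promote fully. Every positive increasing sequence arises in this way: take $\kappa=\alpha_N/\alpha_0$ and $m_k=(\alpha_k-\alpha_{k-1})/(\kappa-1)$. Define

$$\mu_j=1+\sum_{k=j+1}^N\frac{\alpha_k-\alpha_{k-1}}{\alpha_k+\alpha_{k-1}},\qquad \mu=\mu_0 .$$

The $k$-th summand equals $\tanh\big(\frac12\ln(\alpha_k/\alpha_{k-1})\big)$. By concavity,

$$\mu\le\mu^*:=1+N\tanh\frac{\ln\kappa}{2N}\le1+\tfrac12\ln\kappa, \tag{2}$$

and $\mu=\mu^*$ for a geometric ladder.

Finally, define the decreasing sequence $w_0=1$, $w_{n+1}=1-e^{-w_n}$.

## IV. Best response analysis

Take any measurable controls, with aggregate rate $\tilde a(t)$ and trajectory $y(t)$. The trajectory sweeps $(0,1]$ and is locally bi-Lipschitz, so null sets of states correspond to null sets of times. For every bounded, locally Lipschitz $F$ and every $p>0$,

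$$F(1)=\int_0^\infty e^{-pt}\big(pF(y)+\tilde a\,yF'(y)\big)\,dt. \tag{3}$$

Put $\sigma_i=y-c_i-yW_i'$ and $R_i(y)=\max_b r_i(y,b)$. Since $R_i$ is increasing and the state decreases, every profile satisfies $p_iW_i\le R_i$.

**Lemma 1.** *A profile is an equilibrium if and only if, for every $i$, almost every $y$ and all $b\in[m_i,\kappa m_i]$, we have $(b-b_i)\sigma_i\le0$. Equivalently,*

$$r_i(y,b)\le p_iW_i+(b+a_{-i})\,yW_i'. \tag{4}$$

*In an equilibrium the following hold almost everywhere.*

*i. $W_i'\ge0$, and $i$ is passive when $y<c_i$.*

*ii. $0<p_iW_i\le b_iy$, $\ W_i'\le b_i/a$, and $W(y)\le y$.*

*iii. If $b_i(y)<\kappa m_i$, then $p_iW_i\le m_iy$ and $(m_i+a_{-i})(y-c_i)\le m_iy$.*

*Proof.* By (1), the left side of (4) minus the right side equals $(b-b_i)\sigma_i$. By (3) with $F=W_i$, a deviation to $\tilde b_i$ changes the payoff by $\int e^{-p_it}(\tilde b_i-b_i)\sigma_i\,dt$, taken along the new trajectory. This is never positive if the condition holds. If the condition fails on a set of positive measure, it is positive for the strategy that maximizes $b\sigma_i$ at each state.

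i. In (4), choose $b$ attaining $R_i(y)$. Then $(b+a_{-i})yW_i'\ge R_i-p_iW_i\ge0$. Hence $\sigma_i\le y-c_i$, which is negative for $y<c_i$.

ii. By i, we have $m_iy\le r_i(y,b_i)\le b_iy$. Thus $W_i>0$ and $W(y)\le\int_0^\infty(-\dot y)\,dt=y$. Both terms on the left of (1) are nonnegative, so each is at most $b_iy$.

iii. Here $\sigma_i\le0$ and $(b_i-m_i)\sigma_i=0$. Therefore $p_iW_i+(m_i+a_{-i})yW_i'=m_iy$. Both terms are nonnegative, and $y-c_i\le yW_i'$. ∎

Our lower bounds would be vacuous if equilibria did not exist. Existence for general parameters is only conjectured in [1], so we include an argument.

**Lemma 2.** *Every game has an equilibrium in threshold strategies.*

*Proof.* By (1), $a\sigma_i$ equals

$$\phi_i:=a_{-i}(y-c_i)-c_im_i+p_iW_i.$$

The value $W_i(y)$ depends only on the strategies below $y$, so we build the profile upward from $y=0$. Initially everybody is passive. Then $W_i=m_iy/(p_i+\alpha_0)$, and all $\phi_i$ are negative near $0$.

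At the first state where a passive provider has $\phi_i\ge0$, let her use $\kappa m_i$ at all larger states. Recompute the $\phi$'s at that state and repeat. There are at most $N$ switches, and passive providers have $\phi_i<0$ except at finitely many states.

Suppose that $i$ switches at $\theta$. She is passive below $\theta$, so $p_iW_i(\theta)\le m_i\theta$. Hence $0\le\phi_i\le(a_{-i}+m_i)(\theta-c_i)$, which gives $\theta\ge c_i$. Above $\theta$ we then have $r_i=R_i\ge p_iW_i$, so $W_i$ is nondecreasing by (1). The nonnegative factors $a_{-i}$ and $y-c_i$ are also nondecreasing. Thus $\phi_i$ stays nonnegative, and Lemma 1 applies. ∎

In the *greedy profile*, provider $i$ uses $\hat b_i=\kappa m_i$ when $y>c_i$ and is passive otherwise. Its total reward rate is the convex function

$$A(y)=\sum_iR_i(y)=\alpha_0y+\sum_k(\alpha_k-\alpha_{k-1})(y-c_k)^+,$$

and its aggregate rate is $A'(y)$.

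**Lemma 3.** *In every equilibrium, $A\le\sum_ip_iW_i+A'\,yW'$ almost everywhere.*

*Proof.* By Lemma 1.i, $b_j\le\hat b_j$ for all $j$, so $\hat b_i+a_{-i}\le A'$. Apply (4) with $b=\hat b_i$, use $W_i'\ge0$, and sum over $i$. ∎

## V. Upper bounds for a common discount

Let $Z_{kl}=\min(\alpha_k,\alpha_l)/\max(\alpha_k,\alpha_l)$. The next lemma says that $\mu_j$ is the magnitude of $\{\ln\alpha_j,\dots,\ln\alpha_N\}$.

**Lemma 4** ([10], [11]). *Restrict $Z$ to the indices $j,\dots,N$. There is a positive vector $\omega$ with $Z\omega=\mathbf 1$ and $\sum_k\omega_k=\mu_j$. Every vector $h$ satisfies $(\sum_kh_k)^2\le\mu_j\,h^{\top}Zh$.*

*Proof.* Put $\tau_k=(\alpha_k-\alpha_{k-1})/(\alpha_k+\alpha_{k-1})$ for $j<k\le N$, and $\tau_j=\tau_{N+1}=1$. The weights $\omega_k=(\tau_k+\tau_{k+1})/2$ sum to $\mu_j$. Telescoping gives

$$\sum_{l\le k}\frac{\alpha_l}{\alpha_k}\omega_l=\frac{1+\tau_{k+1}}2,\qquad \sum_{l\ge k}\frac{\alpha_k}{\alpha_l}\omega_l=\frac{1+\tau_k}2 .$$

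Adding these and subtracting $\omega_k$ gives $(Z\omega)_k=1$. The matrix $Z$ is the Gram matrix of the functions $\alpha_k^{-1}\mathbf 1_{[0,\alpha_k^2]}$. By Cauchy–Schwarz, $(h^\top Z\omega)^2\le(h^\top Zh)(\omega^\top Z\omega)$, which is the claim. ∎

For $0\le s\le1$ define

$$D(s)=\int_s^1\frac{y-s}{y}\,dy=1-s+s\ln s,\qquad G(s)=\int_s^1\frac{A(y)-A(s)}{yA'(y)}\,dy .$$

**Lemma 5.** *i. If $c_j\le s\le1$, then $D(s)\le\mu_jG(s)$.*

*ii. If $c_1<1$ and the unit costs take at most $n$ distinct values, then $c_1+G(c_1)\ge w_n$.*

*Proof.* i. Let $\zeta(y,z)$ be the ratio of the smaller to the larger of $A'(y)$ and $A'(z)$. By symmetry,

$$2\big(\mu_jG(s)-D(s)\big)=\iint_{[s,1]^2}\frac{\mu_j\zeta-1}{\max(y,z)}\,dy\,dz=\int_s^\infty\frac{dv}{v^2}\iint_{[s,\min(v,1)]^2}(\mu_j\zeta-1)\,dy\,dz .$$

On $(s,1)$ the slope $A'$ takes its values among $\alpha_j,\dots,\alpha_N$. Let $h_k$ be the length of the part of $[s,\min(v,1)]$ where $A'=\alpha_k$. The inner integral equals $\mu_jh^\top Zh-(\sum h_k)^2$, which is nonnegative by Lemma 4.

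ii. Let $d_1<\dots<d_l$ be the distinct unit costs below $1$, and let $d_{l+1}=1$. On $(d_k,d_{k+1})$ we have $A(y)-A(c_1)\ge A'(y)(y-d_k)$. Hence $1-c_1-G(c_1)\le E_l$, where

$$E_k=\sum_{i\le k}d_i\ln(d_{i+1}/d_i).$$

We claim that $E_k\le(1-w_k)d_{k+1}$. This holds for $k=0$. By induction and the inequality $1+\ln v\le v$,

$$E_k\le d_k\Big(1-w_{k-1}+\ln\frac{d_{k+1}}{d_k}\Big)\le d_{k+1}e^{-w_{k-1}}=(1-w_k)d_{k+1}. \tag{5}$$

Since $w_l\ge w_n$, the statement follows. Equality holds throughout (5) if $d_k=d_{k+1}e^{-w_{k-1}}$ for all $k$. ∎

**Theorem 1.** *Let $p_i=p$ for all $i$. Then $\mathrm{PoA}\le\mu$. If $c_1\ge1$, then $\mathrm{PoA}=1$. If $c_1=\dots=c_j<1$ for some $j\ge1$, then*

$$\mathrm{PoA}\le\max\Big\{\mu_j,\ \frac1{c_1+G(c_1)}\Big\}. \tag{6}$$

*Proof.* Let $U_T$ be the undiscounted total reward of the greedy profile up to time $T$. Let $S_T$ be the same quantity for arbitrary fixed controls. Lemma 3 and (3), applied along the greedy trajectory, give

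$$W(1)\ge\int_0^\infty e^{-pt}A(y(t))\,dt=\int_0^\infty pe^{-pT}U_T\,dT.$$

The fixed controls earn $\int_0^\infty pe^{-pT}S_T\,dT$. It is therefore enough to compare $S_T$ with $U_T$ for each $T$.

Let $s$ be the state of the greedy trajectory at time $T$. Changing variables gives

$$U_T=TA(s)+G(s).$$

For arbitrary controls,

$$\sum_ir_i(y,b_i)=a(y-s)+\sum_ir_i(s,b_i)\le a(y-s)+A(s).$$

Moreover $\int_0^Ta(y-s)\,dt=\int_{y(T)}^1(1-s/y)\,dy\le D(s)$. Hence

$$S_T\le TA(s)+D(s).$$

Lemma 5.i with $j=0$ gives $S_T\le\mu U_T$. If $c_1\ge1$, then $D=G$, so $S_T\le U_T$.

Let $\Lambda\ge1$ be the right side of (6), and put $w=c_1+G(c_1)$. If $s\ge c_1$, Lemma 5.i gives $S_T\le\mu_jU_T$. If $s<c_1$, let $T_1$ be the time at which the greedy trajectory reaches $c_1$, and put $\xi=T_1A(s)$. Then $TA(s)=\xi+s\ln(c_1/s)$, so

$$S_T\le\xi+1-s+s\ln c_1,\qquad U_T=U_{T_1}+c_1-s\ge\xi+w-s .$$

It remains to check that $1-s+s\ln c_1\le\Lambda(w-s)$ for $s\in[0,c_1]$. Both sides are affine in $s$. At $s=0$ the inequality reads $1\le\Lambda w$. At $s=c_1$ it reads $D(c_1)\le\Lambda G(c_1)$. Both hold. ∎

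## VI. Games in which every equilibrium is inefficient

We first give two conditions under which no equilibrium does much better than greedy play. Fix $\delta\in(0,1)$ and targets $0<\theta_1\le\dots\le\theta_N\le1$. Choose the fees so that $c_k=(1-\delta)\theta_k$. Let $A_\theta$ be the function $A$ with $\theta_k$ in place of $c_k$, and put

$$g(y)=\frac{A_\theta(y)}{yA_\theta'(y)}\in[0,1].$$

**Lemma 6.** *i. If $m_k\le\delta\alpha_{k-1}$ for all $k$, then for any discounts every equilibrium has $W(1)\le\delta+\int_0^1g$.*

*ii. If all discounts equal $p=\alpha_0/\delta^2$, then every equilibrium has $W(1)\le2\delta+\int_{\theta_1}^1g$.*

*Proof.* We disregard the null set where Lemma 1 or (1) fails. Call $y$ *saturated* if $b_k(y)=\kappa m_k$ whenever $\theta_k<y$.

For all $k$ we have $y-c_k\le(y-\theta_k)^++\delta y$. So $\sum_kr_k(y,b_k)\le A_\theta(y)+\delta ay$. At a saturated state $a\ge A_\theta'$, and (1) gives

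$$W'\le g+\delta. \tag{7}$$

If $y$ is not saturated, let $k$ be the least index with $\theta_k<y$ and $b_k<\kappa m_k$. Then $y-c_k>\delta y$, and Lemma 1.iii gives

$$\delta\,(m_k+a_{-k})<m_k. \tag{8}$$

i. Providers $1,\dots,k-1$ promote fully at $y$, so $m_k+a_{-k}\ge\alpha_{k-1}$. This contradicts (8). Hence (7) holds almost everywhere, and we integrate it from $W(0+)=0$.

ii. At an unsaturated state, Lemma 1.ii, Lemma 1.iii and (8) give $pW\le(m_k+a_{-k})y<\alpha_0/\delta$. That is, $W(y)<\delta$.

We may assume $W(1)>\delta$. Choose $y_0$ with $W(y_0)=\delta$. Since $W$ is nondecreasing, (7) holds almost everywhere above $y_0$. Everybody is passive below $c_1$, so $W(c_1)\le\alpha_0/p<\delta$ and $y_0>c_1$.

Integrate $W'$ from $y_0$ to $1$. Use $W'\le1$ on $(c_1,\theta_1)$, an interval of length $\delta\theta_1$, and use (7) above $\theta_1$. This gives $W(1)\le\delta+\delta\theta_1+\delta(1-\theta_1)+\int_{\theta_1}^1g$. ∎

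**Theorem 2.** *Fix $u_{\min}$, $u_{\max}$ and intensities $\lambda_1,\dots,\lambda_N$ in any order, and compute the ladder in that order. For every $1\le j\le N$ and $\epsilon\in(0,1)$, there are fees with $c_1=\dots=c_j<\dots<c_N<1$ and a common discount such that every equilibrium satisfies*

$$\frac{W(1)}S\le\frac1{(1-\epsilon)\mu_j}+\frac6{\epsilon^2}\sqrt{\frac{\alpha_0}{\alpha_j}} . \tag{9}$$

*In particular, there are fees with $c_1\le\dots\le c_N$ and a common discount for which $\mathrm{PoS}\ge\mu-4\ln\mu-8$.*

*Proof.* Take $p=\alpha_j$ and $\delta=\sqrt{\alpha_0/\alpha_j}$, so that Lemma 6.ii applies. With $\omega$ from Lemma 4, put $h=\epsilon\omega/\mu_j$ and

$$\theta_1=\dots=\theta_j=1-\epsilon,\qquad\theta_{k+1}=\theta_k+h_k\quad(j\le k\le N).$$

Then $\theta_{N+1}=1$ and $h^\top Zh=\epsilon^2/\mu_j$.

*Step 1: the equilibria.* For $y>\theta_1$ we have $A_\theta(y)=\alpha_0\theta_1+\int_{\theta_1}^yA_\theta'$ and $A_\theta'(y)\ge\alpha_j$. Therefore

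$$\int_{\theta_1}^1g\le\delta^2+\frac1{1-\epsilon}\int_{\theta_1}^1\!\int_{\theta_1}^y\frac{A_\theta'(z)}{A_\theta'(y)}\,dz\,dy=\delta^2+\frac{h^\top Zh}{2(1-\epsilon)} .$$

By Lemma 6.ii, every equilibrium has $W(1)\le3\delta+\epsilon^2/(2(1-\epsilon)\mu_j)$.

*Step 2: the optimum.* Let providers $1,\dots,j$ promote fully until the state is $\theta_1$, with no other promotion. During this phase the total reward rate is at least $\alpha_j(y-\theta_1)$, and $y=e^{-pt}$. Later rewards are positive. Hence $S\ge\int_{\theta_1}^1(y-\theta_1)\,dy=\epsilon^2/2$, and (9) follows.

*Step 3: the choice of $j$ and $\epsilon$.* If $\kappa<\mu^8$, then $\mu<1+4\ln\mu$ by (2), and the last claim is trivial. Otherwise let $j$ be the least index with $\alpha_j\ge\mu^8\alpha_0$, and let $\epsilon=1/\mu$. Then

$$\mu-\mu_j\le\tfrac12\ln(\alpha_{j-1}/\alpha_0)+1\le4\ln\mu+1.$$

The last term of (9) is at most $6/\mu^2$. Consequently

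$$\frac S{W(1)}\ge\mu_j\,\frac{1-1/\mu}{1+6/\mu}\ge\mu_j-7\ge\mu-4\ln\mu-8 .\qquad∎$$

Applying Theorem 2 to a geometric ladder, and Theorem 1 to all ladders, we obtain the following.

**Corollary 1.** *Fix $N$ and $\kappa$. Over games with a common discount, the suprema of PoA and PoS both lie in $[\mu^*-4\ln\mu^*-8,\ \mu^*]$.*

**Remark 1.** In the examples of Theorem 2 that give large ratios, the unit costs are close to $1$ and all payoffs are small. The next section shows that the loss can also be almost the whole value of the audience.

## VII. Vanishing discount regime

For $\kappa>1$, let $K>1$ solve $2K-2-\ln K=\ln\kappa$, and put

$$\Delta(\kappa)=\Big(1-\frac1K\Big)e^{-1/K}.$$

The function $\Delta$ is increasing. The proof of the next lemma is in the Appendix.

**Lemma 7.** *i. $G(0)\ge1-\Delta(\kappa)$.*

*ii. If $c_1<1$, then $c_1+G(c_1)\ge1-\Delta(e^2\alpha_N/\alpha_1)$.*

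**Theorem 3.** *Let $\rho=\max_ip_i/\alpha_0$. Then $1-\rho\le S\le1$, and every equilibrium satisfies*

$$W(1)\ge\max\{w_N,\ 1-\Delta(\kappa)\}-\rho .$$

*Neither constant can be improved. For every $\epsilon>0$:*

*i. for each $N\ge2$ there are intensities, fees and a range $\kappa$ such that, for any discounts, every equilibrium has $W(1)\le w_N+\epsilon$;*

*ii. for each $\kappa>1$ and all large $N$ there are equal intensities $\lambda$ and pairwise distinct fees below $\lambda$ such that, for any discounts, every equilibrium has $W(1)\le1-\Delta(\kappa)+\epsilon$.*

*Proof.* The total number of views is $1$, so $S\le1$. The passive profile earns $\sum_im_i/(p_i+\alpha_0)\ge1-\rho$.

By Lemma 3 and $W\le y$, we have $W'\ge A/(yA')-\rho$. Hence $W(1)\ge G(0)-\rho$. If $c_1\ge1$ then $G(0)=1$, and otherwise $G(0)\ge c_1+G(c_1)$. The guarantee now follows from Lemmas 5.ii and 7.i.

i. Take $\alpha_k=\beta^k$ with $\beta>1$. Then $m_k/\alpha_{k-1}=(\beta-1)/(\beta^N-1)\le1/\beta$, so Lemma 6.i applies with $\delta=1/\beta$. Put $\theta_{N+1}=1$ and $\theta_k=\theta_{k+1}e^{-w_{k-1}}$.

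Below $\theta_1$ we have $g=1$. As $\beta\to\infty$, $g(y)\to1-\theta_k/y$ on $(\theta_k,\theta_{k+1})$. By the equality case of (5),

$$\int_0^1g\ \to\ 1-\sum_k\theta_k\ln(\theta_{k+1}/\theta_k)=w_N .$$

ii. Put $H=e^{-1/K}/K^2$, so that $\Delta:=\Delta(\kappa)=HK(K-1)$. Define a continuous function $f$ on three consecutive intervals by

$$f=1\ \text{ on }[0,H],\qquad f(Hz^2)=\frac{e^{2z-2}}z\ \text{ for }1\le z\le K,\qquad f=\kappa\ \text{ on }[HK^2,1].$$

It is strictly increasing on the middle interval. Let $\Phi(y)=\int_0^yf$. On the three intervals $\Phi/f$ equals $y$, $Hz$ and $y-\Delta$, respectively. Therefore

$$\int_0^1\frac{\Phi}{yf}\,dy=H+2H(K-1)+\Big(1-HK^2-\frac\Delta K\Big)=1-\Delta .$$

Take $N$ equal intensities, so that Lemma 6.i applies with $\delta=1/N$. Let $\theta_k$ be the point of the middle interval where $f=\alpha_k/\alpha_0$. These points are distinct, and $|f-A_\theta'/\alpha_0|\le(\kappa-1)/N$. By bounded convergence, $\int_0^1g\to1-\Delta$ as $N\to\infty$. ∎

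**Remark 2.** Since $1/w_{n+1}-1/w_n\to1/2$, we have $w_N\sim2/N$. Also $1-\Delta(\kappa)\sim2/K\sim4/\ln\kappa$. The games in part ii satisfy the hypotheses of the asymmetric theorem of [1]. Within that family, then, the providers' share in all exact equilibria can be arbitrarily close to zero.

## VIII. Exact worst-case values

Write $O_N=\sum_{k=1}^N1/(2k-1)$.

**Theorem 4.** *In each class below, the suprema of PoA and PoS over all unspecified parameters coincide and have the stated value.*

*i. Symmetric games, with $N$ and $\kappa$ free: $e/(e-1)$.*

*ii. A fixed $N\ge40$, equal intensities and a common discount: $O_N$.*

*iii. A fixed $N$ and a common discount: $N$ if $N\ge3$, and $1/w_2\approx2.134$ if $N=2$.*

*iv. Fixed $N\ge2$ and $\kappa>1$, with arbitrary discounts: $\kappa$.*

*For $2\le N<40$, the two suprema in ii lie in $[O_N,O_N+1]$.*

*Proof.* Since $\mathrm{PoS}\le\mathrm{PoA}$, we bound PoA from above and PoS from below. In i–iii we may assume $c_1<1$, by Theorem 1.

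i. Use (6) with $j=N$ and Lemma 5.ii with $n=1$. This gives $\mathrm{PoA}\le1/w_1=e/(e-1)$.

Conversely, apply Lemma 6.i with equal intensities, $\delta=1/N$ and all $\theta_k=1/e$. Here $\int_0^1g=1-(1-1/\kappa)/e$. Let $p\to0$, so that $S\to1$, and then let $N,\kappa\to\infty$.

ii. For equal intensities, the $k$-th summand of $\mu$ is

$$\frac{\kappa-1}{2N+(2k-1)(\kappa-1)},$$

which increases to $1/(2k-1)$ as $\kappa\to\infty$. Thus $\mu\le O_N+1$, while $\mu_1\uparrow O_N$ and $\alpha_0/\alpha_1\to0$. Theorem 1 gives the upper bound $O_N+1$. For the lower bound $O_N$, use (9) with $j=1$, and let $\kappa\to\infty$ and then $\epsilon\to0$.

Now let $N\ge40$. By (6), it remains to show that $1/(c_1+G(c_1))\le O_N$. Let $K$ solve $2K-\ln K=4+\ln N$ with $K>1$. Then $K>4.6$, and so $K-\ln K>3.07$. Since $\alpha_N/\alpha_1\le N$, Lemma 7.ii and the inequality $e^{-1/K}\le K/(K+1)$ give

$$\frac1{c_1+G(c_1)}\le\frac1{1-\Delta(e^2N)}\le\frac{K+1}2 .$$

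The sequence $O_N-\frac12\ln N$ decreases, because $\frac1{2N+1}=\tanh(\frac12\ln\frac{N+1}N)$. Its limit is $\ln2$ plus half of Euler's constant, which exceeds $0.98$. Hence

$$O_N\ge K-\tfrac12\ln K-1.02>\frac{K+1}2 .$$

iii. By (6) with $j=1$ and Lemma 5.ii, $\mathrm{PoA}\le\max\{N,1/w_N\}$. The value $1/w_N$ is approached in Theorem 3.i as $p\to0$. The value $N$ is approached in (9) with $j=1$ and $\alpha_k=\beta^k$, by letting $\beta\to\infty$ and then $\epsilon\to0$.

Numerically, $w_2\approx0.4685<1/2$ and $w_3\approx0.3741>1/3$. The inequality $1-e^{-w}\ge w/(1+w)$ gives $1/w_{n+1}\le1+1/w_n$. So $1/w_N<N$ for all $N\ge3$.

iv. Fix an equilibrium, and take arbitrary controls $\tilde b_i$ with sum $\tilde a$. Then $\tilde b_i+a_{-i}\le\kappa\alpha_0\le\kappa\tilde a$. By (4) and Lemma 1,

$$r_i(y,\tilde b_i)\le\kappa\,(p_iW_i+\tilde a\,yW_i').$$

By (3), provider $i$ earns at most $\kappa W_i(1)$ under these controls. Thus $\mathrm{PoA}\le\kappa$.

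For the converse, let $0<\epsilon<1/2$. Give provider $1$ the parameters $m_1=1$, $c_1=\epsilon^2$ and $p_1=\epsilon^{-2}$. Give each other provider $m_i=p_i=\epsilon$ and $c_i=1$.

In any equilibrium the providers $i\ge2$ are passive. By Lemma 1.iii, $b_1<\kappa$ requires $y\le\epsilon^2(1+1/a_{-1})\le2\epsilon$. For $i\ge2$, Lemma 1.ii therefore gives $W_i'\le\epsilon$ below $2\epsilon$ and $W_i'\le\epsilon/\kappa$ above it. It also gives $W_1(1)\le\kappa\epsilon^2$. Hence

$$W(1)\le\kappa\epsilon^2+(N-1)\Big(2\epsilon^2+\frac\epsilon\kappa\Big).$$

The passive profile shows that $S\ge(N-1)\epsilon/(1+N\epsilon)$. So $\mathrm{PoS}\to\kappa$ as $\epsilon\to0$. ∎

## IX. Numerical Results

The table evaluates the largest fraction of the optimum that providers can lose with vanishing discounts and any number of competitors. For equal unit costs $c<1$ we have $1-G(0)=(1-1/\kappa)\,c\ln(1/c)$. The largest loss is then $(1-1/\kappa)/e$, which is approached in the proof of Theorem 4.i.

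| $\kappa$ | 2 | 10 | 100 | 1000 | $\to\infty$ |
|---|---|---|---|---|---|
| equal unit costs | 0.18 | 0.33 | 0.36 | 0.37 | $1/e$ |
| arbitrary unit costs, $\Delta(\kappa)$ | 0.19 | 0.42 | 0.58 | 0.67 | $1$ |

The experiments in [1] use $\kappa=10$. For this range and a common discount, Theorem 1 and (2) give $\mathrm{PoA}<2.16$ for all $N$, intensities and fees. With unequal discounts, two providers suffice to approach $10$. More generally, (2) shows that with a common discount a ratio close to $N$ requires $\kappa$ to be exponential in $N$.

## X. Conclusions

We have determined how much of the providers' joint optimum can be guaranteed by state-feedback equilibria of the infinite horizon game of [1]. In the four classes of Theorem 4, the best equilibrium has the same worst-case guarantee as an arbitrary one.

*Practical implications.* Within this model:

a) *Differentiated fees.* With vanishing discounts and equal unit costs, providers lose at most a fraction $1/e$ of the value of the audience. With suitable unequal fees and $N,\kappa$ large, they lose almost all of it.

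b) *Caps on acceleration.* A cap $\kappa$ limits the loss to a factor $1+\frac12\ln\kappa$ among equally patient providers. If patience differs, it limits the loss only to a factor $\kappa$.

*Future works.* We have not determined the lower-order term in Corollary 1, nor the exact value in Theorem 4.ii for $N<40$. The finite horizon game, and strategies that depend on time or on the history of play, are not covered by our equilibrium bounds.

## Appendix

### Proof of Lemma 7

*Step 1: a pointwise inequality.* Fix $K>1$, to be chosen later, and put $H=e^{-1/K}/K^2$. Write each $q\ge0$ as $q=Hz(z-1)$ with $z\ge1$, and define

$$\psi(q)=-\ln(Hz^2)-1/z .$$

This function is decreasing and vanishes at $z=K$.

On $(q,\infty)$, the function $y\mapsto-\ln y-H/(y-q)$ tends to $-\infty$ at both ends. Its only critical point is $y=Hz^2$, where its value is $\psi(q)$. Hence

$$\ln\frac1y\le\psi(q)+\frac H{y-q}\qquad(y>q\ge0). \tag{10}$$

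*Step 2: summing over the kinks of $A$.* Fix $s\in[0,1)$, and put $q(y)=y-(A(y)-A(s))/A'(y)$ on $(s,1)$. This is a step function with initial value $s$.

Let $c\in(s,1)$ be a point where $A'$ jumps from $\alpha$ to $\alpha'$, and put $B=A(c)-A(s)>0$. There $q$ jumps up from $q^-=c-B/\alpha$ to $q^+=c-B/\alpha'$. Integrating (10) with $y=c$ over $[q^-,q^+]$ gives

$$(q^+-q^-)\ln\frac1c\le\int_{q^-}^{q^+}\psi+H\ln\frac{\alpha'}\alpha .$$

Sum over the jumps, and write $L=\ln\big(A'(1-)/A'(s+)\big)$. We obtain

$$1-s-G(s)=\int_s^1\frac{q(y)}y\,dy\le s\ln\frac1s+HL+\int_s^\infty\psi^+ . \tag{11}$$

If $s=Hz(z-1)$ with $z\le K$, integration by parts gives

$$\int_s^\infty\psi^+=-s\psi(s)+H\big(Q(K)-Q(z)\big),\qquad Q(v)=v^2-3v+\ln v .$$

*Step 3: part i.* Take $s=0$, so that $z=1$ and $L\le\ln\kappa$. Choose $K$ with $2K-2-\ln K=\ln\kappa$. The right side of (11) is at most

$$H\big(\ln\kappa+Q(K)+2\big)=H(K^2-K)=\Delta(\kappa).$$

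*Step 4: part ii.* Take $s=c_1$, so that $L\le\ln(\alpha_N/\alpha_1)$. Choose $K$ with $2K-2-\ln K=2+\ln(\alpha_N/\alpha_1)$.

Then $K>2.4$, so $HK(K-1)>1/e$. For $s\ge HK(K-1)$, the integral on the right of (11) vanishes and $s\ln(1/s)$ decreases. It is therefore enough to bound the right side of (11) for $1<z\le K$.

Using $\ln\frac z{z-1}\le\frac12\big(\frac1z+\frac1{z-1}\big)$, we get

$$s\ln\frac1s-s\psi(s)=H\Big(z(z-1)\ln\frac z{z-1}+z-1\Big)\le H\Big(2z-\frac32\Big).$$

So the right side of (11) is at most

$$H\Big(L+Q(K)+\frac{19}4-\chi(z)\Big),\qquad\chi(z)=\Big(z-\frac52\Big)^2+\ln z .$$

The function $\chi$ decreases on $[1,2.2]$, and $\chi(z)\ge\ln2.2>3/4$ for $z\ge2.2$. Thus $\chi>3/4$ on $[1,\infty)$. The bound is therefore at most

$$H\big(L+Q(K)+4\big)\le H(K^2-K)=\Delta(e^2\alpha_N/\alpha_1).\qquad∎$$
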